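# Exact Stopping Statistics for Pure Exploration in Polylogarithmic Time per Sample

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the computation needed per sample in fixed-confidence pure exploration with $M$ arms. Efficient sampling rules read the next arm off the Generalized Likelihood Ratio (GLR) statistic of the stopping rule, which leaves that statistic as the bottleneck. For Best Arm Identification (BAI), it is a minimum of $M-1$ terms, all of which change when the empirically best arm is pulled. We show that these terms need not be scanned. For any one-parameter exponential family, any sampling rule and any rewards, the exact statistic and closest alternative can be maintained with $O(\log^4 M)$ expected amortized operations per sample. For top-$K$ identification, the bound is $O(\log^6 M)$. One operation may be the solution of a scalar equation; this step is explicit for Gaussian arms and can be avoided for Bernoulli arms. The sample path and stopping time are unchanged. For linear bandits, we show that $M^{1-\epsilon}$ time per sample is impossible under the Strong Exponential Time Hypothesis.**

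***Index Terms*—Pure Exploration, Stopping Rule, Complexity Order, Dynamic Data Structures**

## I. Introduction

In fixed-confidence pure exploration, a learner samples the arms of a bandit until it can answer a question about them with error probability at most $\delta$. The standard stopping rule compares a Generalized Likelihood Ratio (GLR) statistic with a threshold after every sample. For Best Arm Identification (BAI), Track-and-Stop [2] pairs this rule with an asymptotically optimal sampling rule that solves an allocation problem in each round.

Much later work makes sampling cheaper. Gradient methods take one optimization step per round [3]–[5]. Several top-two methods choose between the empirically best arm, called the leader, and the challenger that attains the GLR statistic [6]–[8]. The Computationally Efficient Pure Exploration (CEPE) algorithm of Chandran, Reddy and Bhashyam [1] uses only quantities that the stopping rule has already computed. For BAI with $M$ arms, [1, Table I] lists its sampling cost as order $1$. The stopping cost is order $M$ for every standard-bandit algorithm in that table.

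We ask whether this remaining factor $M$ is necessary. A priority queue does not remove it, since a pull of the leader changes all $M-1$ keys and the leader may be pulled in a constant fraction of the rounds. Lazy updates [9] and elimination [10] save work by modifying the algorithm, which then needs its own analysis. We want the exact statistic after every sample. To our knowledge, no bound sublinear in $M$ was known for this task. The closest statistical analogue is the fast exact GLR computation for changepoint detection in [11].

Our tools come from dynamic nearest-neighbor search. Chan [12], [13] obtained polylogarithmic bounds for three-dimensional convex hulls, and [14], [15] extended them to algebraic distance functions in the plane. The Gaussian case of our problem can be reduced to convex hulls (Remark 2). In general the GLR terms are transcendental, so these theorems do not apply as stated. We borrow Chan's scheme of rejecting overloaded points and reinserting endangered ones, and combine it with random sampling [16] and periodic rebuilding [17].

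We make three contributions. (1) We prove two order properties of the GLR terms that hold in every one-parameter exponential family. (2) From these properties alone, we build a Dynamic GLR (D-GLR) algorithm with polylogarithmic cost per sample for BAI and top-$K$ identification. (3) We prove a conditional lower bound that rules out such a result for linear bandits.

## II. System Model

The $M\ge2$ arms belong to a common regular exponential family with densities $\exp(\eta X-A(\eta))$. The mean $x=A'(\eta)$ ranges over an open interval $I^\circ$, and $\eta_x$ denotes the inverse map. Let $I$ be $I^\circ$ together with those endpoints that are atoms of the family, so that empirical means lie in $I$. The KL divergence is

$$d(y,x)=A^*(y)+A(\eta_x)-y\eta_x,\qquad y\in I,\ x\in I^\circ,$$

where the convex conjugate $A^*$ is finite and continuous on $I$.

Each arm is pulled once in the first $M$ rounds. At time $t$, arm $m$ has count $N_m$ and empirical mean $\hat\mu_m$, and $b$ is the leader. The GLR statistic for BAI is [2]

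$$Z(t)=\min_{m\ne b}\big[N_b\,d(\hat\mu_b,x_m)+N_m\,d(\hat\mu_m,x_m)\big],\qquad x_m=\frac{N_b\hat\mu_b+N_m\hat\mu_m}{N_b+N_m},\tag{1}$$

where a term is zero if the two means are equal. A minimizer $m$ is the *challenger*. The closest alternative moves arms $b$ and $m$ to $x_m$. The gradient used by CEPE has entries $d(\hat\mu_b,x_m)$ and $d(\hat\mu_m,x_m)$ at these two arms and is zero elsewhere. For top-$K$ identification, the minimum in (1) runs over all pairs with $b$ among the $K$ empirically best arms and $m$ outside them.

We view (1) as a search problem. A *site* $p=(N_p,\mu_p)$ records the count and mean of an arm. A *query* $q=(s,y)$, with $s>0$ and $y\in I\setminus\{\inf I\}$, records those of the leader. Define

$$f_p(x)=N_p\,d(\mu_p,x)\,\mathbb 1\{x>\mu_p\},\qquad c_q(p)=\inf_{x\in G}\,[\,s\,d(y,x)+f_p(x)\,].\tag{2}$$

Here $G=I^\circ$, except in Section V-E, where $G$ is a finite subset of $I^\circ$. The bracket is convex in $\eta_x$, with derivative $s(x-y)+N_p(x-\mu_p)_+$. For $G=I^\circ$, the cost $c_q(p)$ is therefore the term in (1) if $\mu_p<y$, and zero otherwise. The infimum is attained unless $y=\mu_p=\max I$.

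Write $i\prec j$ if $\mu_i>\mu_j$, breaking ties by arm index and then by time of insertion. Site $p$ *beats* $p'$ at $q$ if $c_q(p)<c_q(p')$, or if the costs are equal and $p\prec p'$. This is a strict total order for each $q$. The *winner* of a set is the site that beats all the others.

## III. Dynamic GLR (D-GLR) Algorithm

D-GLR keeps the arms in a search tree sorted by empirical mean, and it keeps one site for each arm other than the leader. A new sample causes $O(1)$ deletions and insertions of sites, followed by one query whose winner is the challenger. Every insertion creates a new site.

### A. Data Structure Design

The design rests on the following lemma.

**Lemma 1.** *Let $G=I^\circ$, or let $G\subset I^\circ$ be finite and nonempty.*

*(a) For $i\prec j$ and $s>0$, there is a switching point $y_{ij}(s)\in[\inf I,\sup I]$ such that $j$ beats $i$ at $(s,y)$ if and only if $y>y_{ij}(s)$.*

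*(b) If $j$ beats every site of a set at $(s,y)$ and $s'>s$, then $j$ beats every site of that set at some query $(s',y')$.*

Part (b) says that the set of possible challengers can only grow with the count of the leader.

We divide time into epochs of $M$ samples and restart the structure in each epoch. During an epoch that begins at $t_0$, all counts lie in

$$\mathcal S=\bigcup_{m=1}^M\{N_m(t_0),\dots,N_m(t_0)+M\}.$$

From now on, queries have $s\in\mathcal S$. Put $H=\lceil\log_2M\rceil$. The set $\mathcal S$ consists of at most $M$ integer intervals and has at most $M(M+1)$ elements, so a binary search over it takes $O(H)$ steps.

The basic component is a static *block*.

**Lemma 2.** *From a set $P$ of at most $M$ sites, one can build, in $O(H(|P|+1))$ expected operations, a random subset $P_0\subseteq P$ and lists $D(r)$ of sites, for $r\in P$, with the following properties.*

*(a) The winner of $P_0$ at any query can be found in $O(H)$ operations.*

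*(b) If $p\in P_0$ is not the winner of $P_0$ at $q$, then $p\in D(r)$ for some $r\in P$ that beats $p$ at $q$.*

*(c) $\mathbb E|P\setminus P_0|\le|P|/4$, and $\mathbb E|D(r)|\le CH$ for every $r\in P$, where $C$ is an absolute constant.*

We call $D(r)$ the *dependents* of $r$. By (b), a site that loses within its block can become the overall winner only after the deletion of a site on which it depends.

Algorithm 1 keeps blocks $B_1,\dots,B_H$ and a buffer. Each current site has one of these as its *home*. The current sites are also stored in a search tree ordered by $\prec$.

**Algorithm 1** *D-GLR, within one epoch*

1. **Initialize:** Set $u=0$. All blocks and the buffer are empty.
2. **Insert($p$):** Put $p$ in the buffer and call Rebuild.
3. **Delete($r$):** Remove $r$ from the current sites. For each block built from a set containing $r$, move to the buffer every site of $D(r)$ whose home is that block. Call Rebuild.
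4. **Rebuild:** Increase $u$ by one, and let its *rank* $\rho$ be the largest integer $\rho\le H$ with $2^\rho\mid u$. Let the *pool* $P$ contain the sites whose home is the buffer or one of $B_1,\dots,B_\rho$. For $g=\rho,\dots,1$, build a new $B_g$ from $P$ with fresh randomness, make it the home of $P_0$, and set $P\leftarrow P\setminus P_0$. The remaining sites form the buffer.
5. **Query($s,y$):** If the first current site has mean at least $y$, return it with cost zero. Otherwise, return the winner among the buffer and those block winners that are still current.

### B. Theoretical Analysis

An *operation* is an arithmetic step, a comparison, a random draw, an evaluation of $d$, or the computation of one switching point. The last of these locates the single sign change of an explicit scalar function. For Gaussian arms it has a closed form. With $a_p=(1/s+1/N_p)^{-1/2}$,

$$y_{ij}(s)=\frac{a_i\mu_i-a_j\mu_j}{a_i-a_j}\ \text{ if }a_i>a_j,\qquad y_{ij}(s)=\infty\ \text{ otherwise.}$$

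**Theorem 1.** *Consider any sampling rule and any rewards, which may depend on earlier outputs of D-GLR.*

*(a) For BAI, D-GLR returns the exact statistic, challenger and closest alternative at every time $t\ge M$. The first $t$ samples take $O(t\log^4M)$ expected operations.*

*(b) For top-$K$ identification, the exact statistic and a minimizing pair can be maintained in $O(t\log^6M)$ expected operations.*

*(c) For Bernoulli arms, (a) and (b) hold without solving any equations, using arithmetic and logarithms, at an extra factor $O(\log^3t)$.*

*The constants are absolute. The randomness of D-GLR affects only its running time.*

*Proof.* Section V. □

In a linear bandit with features $\boldsymbol\alpha_m\in\mathbb R^n$ and standard Gaussian noise, the statistic is

$$Z(t)=\min_{m\ne b}\frac{\langle\hat{\boldsymbol\theta},\boldsymbol\alpha_b-\boldsymbol\alpha_m\rangle^2}{2\|\boldsymbol\alpha_b-\boldsymbol\alpha_m\|^2_{V^{-1}}},\qquad V=\sum_mN_m\boldsymbol\alpha_m\boldsymbol\alpha_m^T,\tag{3}$$

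where $\hat{\boldsymbol\theta}$ is the least squares estimate and $V$ is invertible.

**Theorem 2.** *Assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms, and fix $\epsilon\in(0,1)$ and $c\ge1$. No word-RAM algorithm can preprocess the features in $O((nM)^c)$ time and then maintain (3) within additive error $1/2$, for all sequences of pulls and rewards, in $O(n^cM^{1-\epsilon})$ expected amortized time per sample. This holds even if the features lie in $\{-1,0,1\}^n$ and every reward is within $1$ of its mean.*

*Proof.* Section VI. □

**Remark 1.** *Given the leader and challenger, a round of CEPE takes $O(\log M)$ further operations, including forced exploration. The same is true of the top-two rule with empirical leader and transportation-cost challenger [6]. It is also true of the asymptotically optimal rule of [7] for Gaussian arms, which additionally needs only $\sum_mN_m^2$. With ties broken as in Section II, these algorithms follow exactly the sample paths of their direct implementations, so their guarantees carry over. We do not use [1, Theorem 1] and make no claim about the sample complexity of CEPE.*

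**Remark 2.** *For Gaussian arms with unit variance and $\mu_p<y$, the inequality $c_q(p)<z$ is linear in $(\mu_p,\mu_p^2,1/N_p)$. Finding the challenger is then a tangent query on a three-dimensional convex hull, the setting of [12], [13]. Lemma 1 replaces this linearization for other families.*

## IV. Comparison with Existing Methods

Table I compares costs per sample. For top-$K$ identification, a sample changes $O(M)$ of the $K(M-K)$ terms, so a priority queue gives $O(M\log M)$. For linear bandits, the order listed in [1] can be lowered to $nM$ by standard rank-one updates of $V^{-1}$ and of the numbers $\|\boldsymbol\alpha_m\|^2_{V^{-1}}$. Theorem 2 shows that the exponent of $M$ cannot be lowered further.

| Problem | Existing computation | This paper |
|---|---|---|
| Standard bandits, BAI | $M$ [1] | $\log^4M$ |
| Standard bandits, top-$K$ | $M\log M$ | $\log^6M$ |
| Linear bandits, BAI | $n^2M^2$ [1]; $nM$ with rank-one updates | not $n^{O(1)}M^{1-\epsilon}$, under SETH |

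TABLE I. COST PER SAMPLE OF THE EXACT GLR STATISTIC.

These are orders of growth. We report no simulations, and we expect a direct scan to be faster for moderate $M$.

## V. Proof of Theorem 1

### A. Proof of Lemma 1

Subtracting $sA^*(y)$ from all costs does not change their order, so we work with

$$v_p(s,y)=\inf_{x\in G}\,[\,f_p(x)+sA(\eta_x)-sy\eta_x\,].$$

*Part (a).* If $\mu_i=\max I$, then $f_i=0\le f_j$ and $j$ never beats $i$. Assume otherwise, so that the infima for $i$ and $j$ are attained.

We first show that $G^+=\{x\in G:f_j(x)<f_i(x)\}$ is closed upward in $G$. This is clear if $\mu_i=\mu_j$. If $\mu_i>\mu_j$, then $f_i-f_j\le0$ for $x\le\mu_i$. For $x\ge\mu_i$, its derivative with respect to $\eta_x$ is

$$N_i(x-\mu_i)-N_j(x-\mu_j).$$

This is affine in $x$ and negative at $\mu_i$. Hence $f_i-f_j$ stays positive once it becomes positive.

Suppose that $v_j(s,y)<v_i(s,y)$, and let $y'>y$. Let $x$ attain $v_j(s,y)$, and let $x'$ attain $v_i(s,y')$. The assumed inequality forces $x\in G^+$. If $x'\in G^+$, evaluating the objective of $j$ at $x'$ gives $v_j(s,y')<v_i(s,y')$. If $x'\notin G^+$, then $\eta_{x'}<\eta_x$, and

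$$v_j(s,y')\le v_j(s,y)-s(y'-y)\eta_x<v_i(s,y)-s(y'-y)\eta_{x'}\le v_i(s,y').$$

So the set of $y$ at which $j$ beats $i$ is closed upward. It is relatively open because the costs are continuous in $y$. This proves (a).

*Part (b).* If $\mu_j=\max I$, then $j$ beats exactly the later sites at every query, and there is nothing to prove. Otherwise, let $x$ attain $v_j(s,y)$ and put

$$y'=\frac{sy+(s'-s)x}{s'}.$$

Passing from $(s,y)$ to $(s',y')$ adds the function $z\mapsto(s'-s)(A(\eta_z)-x\eta_z)$ to the objective of every site. This function is minimized at $z=x$. Thus $v_j$ changes by exactly its minimum value, and every other $v_p$ changes by at least that value. □

### B. Envelopes and Cells

Add two dummy sites $\bot$ and $\top$, first and last in $\prec$. Also add a dummy point at each end of the $y$-axis. At the lower dummy point the sites are ranked by $\prec$, and at the upper one they are ranked in reverse. At ordinary points, the real sites are followed by $\bot$ and then $\top$. For fixed $s$, every pair now switches exactly once, with $y_{\bot j}=\inf I$ for real $j$ and $y_{i\top}=\sup I$.

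The switching points cut the axis into finitely many pieces, on each of which the ranking is constant. "Just below" and "just above" a switching point refer to the adjacent pieces. By transitivity, $y_{ik}$ lies weakly between $y_{ij}$ and $y_{jk}$ whenever $i\prec j\prec k$.

Call such a triple *open* at $s$ if $y_{ij}(s)<y_{jk}(s)$, that is, if $j$ beats both $i$ and $k$ at some $y$. For a set $R$ of real sites, let $\bar R=R\cup\{\bot,\top\}$. The *envelope* $E_s(R)$ is the sequence of winners of $\bar R$ as $y$ increases. By Lemma 1(a), it is increasing in $\prec$. By Lemma 1(b), an open triple stays open, and a member of the envelope stays a member, as $s$ increases.

A site $\ell$ *obstructs* the pair $i\prec j$ at $s$ in the following three cases:

- $\ell\prec i$ and $(\ell,i,j)$ is not open;
- $i\prec\ell\prec j$ and $(i,\ell,j)$ is open;
- $j\prec\ell$ and $(i,j,\ell)$ is not open.

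For fixed $\ell,i,j$, the values of $s$ at which this happens form an initial or a final segment of $\mathcal S$.

**Lemma 3.** *Two members $i\prec j$ of $\bar R$ are adjacent in $E_s(R)$ if and only if no member of $\bar R$ obstructs them at $s$.*

*Proof.* Put $z=y_{ij}(s)$. Adjacency means that $i$ wins just below $z$ and $j$ wins just above $z$. In that case, the triples $(\ell,i,j)$ and $(i,j,\ell)$ are open. For $i\prec\ell\prec j$ we get $y_{\ell j}\le z\le y_{i\ell}$, so $(i,\ell,j)$ is not open.

Conversely, suppose that there is no obstruction. If $\ell\prec i$, then $y_{\ell i}<z$, so $i$ beats $\ell$ on both sides of $z$. Likewise, $j$ beats every $\ell\succ j$ on both sides. If $i\prec\ell\prec j$, then $y_{\ell j}\le y_{i\ell}$, and $z$ lies between these values. So $i$ beats $\ell$ just below $z$, and $j$ beats $\ell$ just above $z$. By transitivity, $i$ and $j$ are the respective winners. □

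An *edge* is a pair of adjacent members of some $E_s(R)$. A *cell* is a triple $(i,j,k)$ of consecutive members together with its *lifespan*, the set of $s\in\mathcal S$ at which they are consecutive. We call $j$ the *owner* of the cell. By Lemma 3, lifespans of edges and cells are intervals of $\mathcal S$.

Let $R\subseteq P$. For a cell $T$, let $X(T)$ be the set of sites of $P\setminus\{i,j,k\}$ that obstruct $(i,j)$ or $(j,k)$ at some $s$ in the lifespan of $T$. The *list* of $T$ is $L(T)=X(T)\cup\{j\}$.

**Lemma 4.** *Let $\emptyset\ne R\subseteq P$, where $P$ is sorted and $|P|\le M$.*

*(a) There are at most $3|R|$ cells. They can be computed in $O(H|R|)$ operations, along with a structure that finds the winner of $R$ in $O(H)$ operations.*

*(b) For every query, some list contains the winner of $R$ and all sites of $P$ that beat it.*

*(c) The lists can be computed in $O(|P|+\sum_T|L(T)|)$ further operations.*

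*Proof.* (a) Sweep $s$ downward from $\max\mathcal S$, starting from a linked list of $\bar R$. The key of a real site is the largest $s\in\mathcal S$ at which its triple with its two current neighbors is not open, if such an $s$ exists. Keys are found by binary search and stored in a priority queue. At the current $s$, repeatedly remove a site whose key is at least $s$, and update the keys of its neighbors.

A removed site is absent from the envelope at $s$ and at all smaller counts. When no removal is possible, the switching points increase along the linked list. Each remaining site then wins between its two switching points, so the linked list equals $E_s(R)$. Record the new edges and cells, and move $s$ to the largest key.

There are $|R|$ triples initially, and each removal creates at most two. This gives the bounds on the number of cells and on the time. Store the successive edge sequences in a persistent balanced tree [18]. A query selects the version for $s$ and searches it, comparing the two ends of one edge at each step.

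(b) Let $j$ be the winner at $(s,y)$, with neighbors $i$ and $k$ in $E_s(R)$. If $\ell\notin R$ obstructs neither $(i,j)$ nor $(j,k)$ at $s$, then both are edges of $E_s(R\cup\{\ell\})$ by Lemma 3. So $j$ still wins on $(y_{ij},y_{jk}]$, and $\ell$ does not beat $j$ at $(s,y)$.

(c) Fix $\ell\in P\setminus R$ and write $E'_s=E_s(R\cup\{\ell\})$. By Lemma 3, $\ell$ obstructs an edge of $E_s(R)$ exactly when that edge is not an edge of $E'_s$. Call an edge *hit* if this happens somewhere in its lifespan. Testing the two ends of the lifespan decides this in $O(1)$ operations.

The edge $(i,j)$ with $i\prec\ell\prec j$ is obstructed exactly when $\ell\in E'_s$, which holds on a final segment of $\mathcal S$. We therefore find the hit edges of this kind by starting at $\max\mathcal S$ and following each edge to the edge that replaces it, until a test fails. One merge of sorted lists supplies the starting edges for all $\ell$.

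Next consider edges to the right of $\ell$. Let $\ell\prec i\prec j$, with $i,j\in E_s(R)$. If $j\notin E'_s$, then $\ell$ wins where $j$ used to win. Winners appear in the order $\prec$, so $i\notin E'_s$ as well. It follows that an edge $(i,j)$ with $\ell\prec i$ is obstructed exactly when $i\notin E'_s$. This has two consequences.

- The hit edges $(i,\cdot)$ form an initial segment of these edges when they are ordered by $s$.
- If some edge $(i,\cdot)$ is hit, then so is some edge $(\cdot,i)$.

Accordingly, when a hit edge with right end $i\succ\ell$ is first found, we scan the edges $(i,\cdot)$ in increasing $s$ until a test fails. By induction along $\prec$, this finds every hit edge to the right of $\ell$. The left side is symmetric.

Finally, take a hit edge and one of its ends. Among the cells that contain this edge and are owned by that end, those in which $\ell$ obstructs the edge form an initial or final segment in $s$. We scan that segment. All orderings and pointers used here are recorded during the sweep. Each hit edge belongs to a cell whose list contains $\ell$, and each cell has two edges. The work for $\ell$ is therefore $O(1+|\{T:\ell\in L(T)\}|)$. □

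### C. Proof of Lemma 2

If $R=\emptyset$, we use a single list, equal to $P$. The next lemma is a moment bound of Clarkson–Shor type [16]. We include its proof because ties are allowed here.

**Lemma 5.** *Let $R$ contain each site of $P$ independently with probability $\pi\le1/2$. For $e\in\{1,2\}$,*

$$\mathbb E\sum_T|L(T)|^e=O(\pi^{1-e}|P|).$$

*Proof.* An empty sample contributes $|P|^e(1-\pi)^{|P|}\le\pi^{1-e}|P|$.

Now fix a triple and a lifespan, forming a possible cell $T$, and write $X=X(T)$. Then $T$ is a cell of $R$ exactly when $R\cap X=\emptyset$ and $T$ is a cell of $R\setminus X$. These two events are independent. If $Q_\pi$ is the probability of the second, then

$$\Pr\nolimits_\pi(T)=(1-\pi)^{|X|}Q_\pi.$$

By Lemma 3, the lifespan of a triple is an intersection of intervals, one for each site present. Two of these intervals determine the intersection. So whenever $T$ is a cell of $R\setminus X$, there are at most five sites such that $T$ is a cell of every subset of $R\setminus X$ containing them. Keeping each sampled site with probability $1/2$ shows that $Q_{\pi/2}\ge Q_\pi/32$. Since $(1-\pi)/(1-\pi/2)\le\exp(-\pi/2)$,

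$$\Pr\nolimits_\pi(T)\le32\exp(-\pi|X|/2)\Pr\nolimits_{\pi/2}(T).$$

We have $(1+|X|)^e\exp(-\pi|X|/2)=O(\pi^{-e})$. Also, $\sum_T\Pr_{\pi/2}(T)\le3\pi|P|/2$ by Lemma 4(a). Summing over $T$ proves the claim. □

*Construction.* Sort $P$, and set $P_H=P$ and $R_H=\emptyset$. For $h=H,\dots,1$, do the following.

1. Compute the lists of $R_h$ within $P_h$, called the lists of level $h$.
2. Give each $r\in P_h$ the load $w_h(r)=2^{1-h}\sum_{L\ni r}|L|$, where the sum runs over these lists.
3. Let $P_{h-1}=\{r\in P_h:\sum_{g=h}^Hw_g(r)\le CH\}$.
4. Form $R_{h-1}$ by keeping each site of $P_{h-1}$ independently with probability $2^{1-h}$.
5. For each $r\in R_{h-1}$, append to $D(r)$ every list of level $h$ that contains $r$.

Note that $R_0=P_0$. Repetitions are counted in $|D(r)|$. Property (a) follows by applying Lemma 4(a) to $P_0$.

*Property (b).* Let $h$ be the smallest index such that no site of $R_h$ beats $p$ at $q$. It exists because $R_H=\emptyset$, and $h\ge1$ because $p$ is not the winner of $R_0$. By minimality, some $r\in R_{h-1}$ beats $p$. Both $r$ and $p$ lie in $P_h$.

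If $R_h=\emptyset$, they share the single list of level $h$. Otherwise, $p$ equals or beats the winner of $R_h$, and $r$ beats that winner. They then share a list by Lemma 4(b). In both cases $p\in D(r)$.

*Property (c).* The draw in Step 4 is made after $w_h(r)$ and $P_{h-1}$ are fixed. Hence, by Step 3,

$$\mathbb E|D(r)|=\mathbb E\sum_{h=1}^Hw_h(r)\,\mathbb 1\{r\in P_{h-1}\}\le CH.$$

The total load at level $h$ is $2^{1-h}\sum_L|L|^2$. For $h=H$, it is at most $2|P|$. For $h<H$, Lemma 5 applied conditionally on $P_h$ bounds its expectation by $C_1|P|$, for an absolute constant $C_1\ge2$. Each site of $P\setminus P_0$ has accumulated load above $CH$. Thus $\mathbb E|P\setminus P_0|\le C_1|P|/C$, and we take $C=4C_1$.

*Running time.* The sweeps cost $O(H\sum_h|R_h|)$, and $\mathbb E\sum_h|R_h|\le2|P|$. Lists and loads cost $O(|P|)$ per level in expectation, by Lemmas 4(c) and 5. By (c), writing the dependents costs $O(H|P|)$ in expectation. □

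### D. Proof of Parts (a) and (b)

*Correctness.* The first case of Query is immediate. In the second, let $p$ be the winner of the current sites at $q$. If $p$ is in the buffer, it is examined. Otherwise, let $B$ be its home, and suppose that $p$ is not the winner of the set $P_0$ of $B$. By Lemma 2(b), $p\in D(r)$ for some $r$ that beats $p$. This site was current when $B$ was built and is not current now. Its deletion moved $p$ out of $B$, a contradiction. So $p$ is examined, and it is returned because all candidates are current.

*Running time.* The outputs do not depend on the random draws of D-GLR. Hence the sequence of updates and queries is independent of those draws, and we may condition on it. Blocks are then built at fixed times, each with fresh randomness. By Lemma 2(c), the expected number of sites that one update inspects or adds to the buffer is at most $a=1+CH^2$.

We claim that the pool of an update of rank $\rho$ has expected size at most $2^{\rho+1}a$. We use induction on $u$, treating $u=0$ as an update of rank $H$. For $\rho=H$, the pool has at most $M\le2^H$ sites.

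For $\rho<H$, update $u-2^\rho$ has some rank $\rho'>\rho$, and the updates strictly between it and $u$ have rank below $\rho$. Each site of the present pool was therefore either passed down through $B_{\rho'},\dots,B_{\rho+1}$ at update $u-2^\rho$, or added to the buffer since. By Lemma 2(c), the expected size of the pool is at most

$$4^{\rho-\rho'}\,2^{\rho'+1}a+2^\rho a\le2^{\rho+1}a.$$

This proves the claim.

The sets passed down during a rebuild shrink geometrically in expectation, so a rebuild of rank $\rho$ costs $O(H2^\rho a)$. It occurs at most $u/2^\rho$ times in the first $u$ updates. Summing over ranks gives $O(uH^2a)=O(uH^4)$. After any update, the buffer has expected size at most $2a$, so a query costs $O(H^2)$.

An epoch involves $O(M)$ updates and queries, including the insertions that restart the structure. Since $t\ge M$, the first $t$ samples involve $O(t)$ of them. This proves (a).

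For (b), we use a reduction of Eppstein [19]. It applies to an arbitrary function on pairs from two dynamic sets of at most $M$ objects. It maintains a minimizing pair with $O(\log^2M)$ amortized insertions, deletions and best-partner queries per update.

Take the two sets to be the $K$ empirically best arms and the rest. A sample changes them by $O(1)$ updates. Algorithm 1 finds the best partner of a top arm. Applied to the negated rewards, it finds the best partner of any other arm. The calls again depend only on exact outputs, so each costs $O(H^4)$ expected amortized operations. This proves (b). □

### E. Proof of Part (c)

In the epoch that begins at $t_0$, put $Q=2(t_0+M)$. Let $G$ be the set of fractions in $(0,1)$ with denominator at most $Q$. The blocks are consulted only when every current site has $\mu_p<y$. The pooled mean in (1) then belongs to $G$, so restricting (2) to $G$ changes no cost of a current site. Lemma 1 holds for this $G$, and hence so does everything above.

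It remains to compute costs and switching points. Points of $G$ are at least $Q^{-2}$ apart, and the neighbors of a number in $G$ are found by continued fractions in $O(\log Q)$ steps. A bisection over $G$ therefore uses $O(\log Q)$ tests, each with $O(\log Q)$ overhead. By convexity, a cost is computed with one bisection.

For $y_{ij}(s)$, first locate the set $G^+$ of Section V-A by bisection. If $G^+=\emptyset$, then $j$ never beats $i$. If $G^+=G$, it always does. Otherwise, put $\phi_p(x)=f_p(x)+sA(\eta_x)$. Then $j$ beats $i$ exactly when

$$\min_{x'\in G^+}[\phi_j(x')-sy\eta_{x'}]<\min_{x\in G\setminus G^+}[\phi_i(x)-sy\eta_x],$$

or equivalently,

$$sy>\min_{x'\in G^+}\ \max_{x\in G\setminus G^+}\frac{\phi_j(x')-\phi_i(x)}{\eta_{x'}-\eta_x}.$$

The right side is the slope of the common lower tangent of two convex chains separated by a vertical line, which is a standard search problem [20]. For a given $x'$, an inner bisection finds the tangent to the left chain. An outer bisection moves right exactly when the next point of the right chain lies strictly below this tangent. Dividing the resulting slope by $s$ and clipping to $[0,1]$ gives $y_{ij}(s)$. The cost is $O(\log^3Q)$, and $Q\le4t$. □

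## VI. Proof of Theorem 2

In the Orthogonal Vectors problem, we are given two sets of $W$ vectors in $\{0,1\}^\kappa$ and must decide whether some pair, one from each set, is orthogonal. Williams [21] showed that SETH fails if, for one $\epsilon'>0$ and every constant $c'$, this problem can be solved in $O(W^{2-\epsilon'})$ time when $\kappa=c'\log W$.

Suppose that the algorithm in the theorem exists, and put $\gamma=1/(2c)$. Split the first set into $O(W^{1-\gamma})$ groups of size at most $\lceil W^\gamma\rceil$. For each group, form a bandit of dimension $n=2\kappa+1$, with coordinates $0,\dots,2\kappa$, and the following arms:

- one arm with feature $\boldsymbol 0$;
- $4\kappa$ probe arms $-(\boldsymbol e_0\pm\boldsymbol e_i)$, for $1\le i\le2\kappa$;
- one arm $-(0,\boldsymbol a,\boldsymbol 1-\boldsymbol a)$ for each vector $\boldsymbol a$ of the group.

Let $\boldsymbol\theta=(\kappa+4,1,\dots,1)$. Enumerate the second set as $\boldsymbol z_1,\dots,\boldsymbol z_W$, and put $\boldsymbol z_0=\boldsymbol 0$. In round $N$, pull each probe arm $\boldsymbol\alpha$ once, with reward

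$$\langle\boldsymbol\alpha,\ \boldsymbol\theta+(0,\boldsymbol z_N-\boldsymbol z_{N-1},\boldsymbol 0)\rangle.$$

This reward is within $1$ of its mean. The rewards telescope, so after round $N$,

$$\hat{\boldsymbol\theta}=\boldsymbol\theta+(0,\boldsymbol z_N,\boldsymbol 0)/N,\qquad V=N\,\mathrm{diag}(4\kappa,2,\dots,2).$$

The leader is the arm $\boldsymbol 0$. In (3), a probe arm contributes at least $N(\kappa+2)^2/2\ge N\kappa+2$. The arm of $\boldsymbol a$ contributes

$$\frac N\kappa\Big(\kappa+\frac{\langle\boldsymbol a,\boldsymbol z_N\rangle}{N}\Big)^2.$$

This equals $N\kappa$ if $\langle\boldsymbol a,\boldsymbol z_N\rangle=0$, and it is at least $N\kappa+2$ otherwise. An estimate of $Z$ within $1/2$ therefore reveals whether $\boldsymbol z_N$ is orthogonal to a vector of the group.

Each bandit has $M=O(W^\gamma)$ arms and receives $4\kappa W$ samples. Up to logarithmic factors, the total expected time is

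$$W^{1-\gamma}\big(W^{1/2}+W^{1+\gamma(1-\epsilon)}\big)=O(W^{2-\gamma\epsilon}).$$

Truncating the run at a constant multiple of this bound gives a bounded-error algorithm. Since $\gamma\epsilon$ does not depend on $c'$, this contradicts SETH. □

## VII. Conclusion

Once the sampling rule reuses the stopping statistic, the cost of a pure exploration algorithm is the cost of that statistic. For BAI and top-$K$ identification in one-parameter exponential families, this cost is polylogarithmic in the number of arms, with no change to the samples drawn or to the stopping time. For linear bandits, it is essentially linear in the worst case under SETH. It remains open whether the exponent $4$ can be reduced, and whether a polylogarithmic bound holds for two-parameter families such as Gaussian arms with unknown variances.
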